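# The approximability of the maximum flow blocker and interdiction problems: a randomized $O(n/\log n)$ ratio and a nearly matching bound under ETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Blocker problem; Interdiction problem; Maximum-flow problem; Approximation algorithms

**Abstract.** The maximum flow blocker problem (FB) asks for a cheapest set of arcs whose removal brings the maximum flow down to a target value. Bentoumi, Furini, Mahjoub and Martin showed that its optimal solutions can be exchanged with those of the maximum flow interdiction problem (FI), and that both problems are strongly NP-hard. We bound how well they can be approximated on networks with $n$ vertices. Both admit a randomized $O(n/\log n)$-approximation and a deterministic $2(n-1)$-approximation on directed networks. Assuming the Exponential Time Hypothesis (ETH), there is a constant $C$ such that neither admits a deterministic polynomial-time algorithm with ratio $n/2^{C(\log\log n)^4}$. This holds even on sparse networks with unit capacities (FB) or unit interdiction costs (FI). The randomized form of ETH gives the same bound for randomized algorithms, and thus determines their best ratio up to a factor quasi-polynomial in $\log n$.

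## 1. Introduction

Consider a directed network $N=(V,A)$ with $n$ vertices, $m$ arcs, a source $s$ and a destination $t$. Every arc $a$ carries a positive integer *capacity* $c_a$ and a positive integer *blocker cost* $r_a$. For $B\subseteq A$, we write $c(B)$ and $r(B)$ for the corresponding sums. If $s\in U\subseteq V\setminus\{t\}$, the arcs leaving $U$ form the *cut* $\delta(U)$.

Given an integer *target flow* $\Phi\ge0$, the *maximum flow blocker problem* (FB) is to minimize $r(B)$ over the sets $B$ whose removal leaves a maximum flow of value at most $\Phi$. We assume that $B=\emptyset$ is infeasible, which one flow computation can check. In the *maximum flow interdiction problem* (FI), one removes arcs whose interdiction costs $q_a$ sum to at most a budget $\Psi$, and minimizes the remaining maximum flow. Instances are written $\mathrm{FB}(N,c,r,\Phi)$ and $\mathrm{FI}(N,c,q,\Psi)$, and $\zeta$ denotes the optimal value.

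Bentoumi et al. (2025) proved that an optimal solution of either problem yields one of the other after costs and capacities are swapped. They deduced that both problems are strongly NP-hard, even with uniform costs or uniform capacities. In this article we strengthen this complexity result to nearly matching upper and lower bounds on the approximation ratio.

Logarithms are to base 2, and ratios depending on $n$ refer to large $n$. A $\rho$-approximation runs in polynomial time and returns a feasible solution of value at most $\rho\zeta$, with probability at least $1/2$ if it is randomized. ETH (Impagliazzo & Paturi, 2001) is used only through its consequence that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

### 1.1. An illustration of FB solutions

Take a graph with $q$ edges and create a network vertex for each of its vertices and edges. Add unit arcs from $s$ to every edge, from every edge to its two endpoints, and from every graph vertex to $t$. Make these arcs too expensive to block. Finally, give every graph vertex a second route to $t$, called its *gate*, with large capacity and cost 1.

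For $\Phi=q-1$, blocking a set of gates is feasible exactly when some of the corresponding vertices span more edges than their number. The FB thus looks for a smallest set with positive profit. Our hard instances have the same form. A satisfiable formula gives a tiny profitable set, while for an unsatisfiable formula no set is profitable up to almost linear size.

### 1.2. Related problems and literature review

Wood (1993) proved that the FI is strongly NP-hard and gave a compact formulation. Altner et al. (2010) showed that this formulation has an unbounded integrality gap. Burch et al. (2003) gave an algorithm that either approximates the remaining flow or exceeds the budget by a small factor. Chuzhoy et al. (2016) obtained a ratio linear in $\Phi$ for the FB with unit capacities, known as the single-pair $k$-route cut problem.

The closest work is that of Chestnut and Zenklusen (2017). They gave a $2(n-1)$-approximation for the FI, and lowered the factor 2 to any constant above 1. Their algorithm uses Gomory–Hu trees and therefore needs an undirected network. We know of no published sublinear ratio, and of no published $O(n)$ ratio for directed networks.

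Published hardness results come from the densest $k$-subgraph problem. Guruganesh et al. (2015) used its hypergraph version, which gives a polynomial factor under a cryptographic assumption. Chestnut and Zenklusen (2017) used the graph version. Combined with Manurangsi (2017), their reduction excludes a ratio $n^{1/(\log\log n)^{O(1)}}$ under ETH. Recently, Rashkovits (2026) derived NP-hardness of some constant factor for densest $k$-subgraph, conditionally on a preprint about sparsest cut.

### 1.3. Contributions and outline of the paper

Section 2 gives a deterministic $2(n-1)$-approximation and a randomized $O(n/\log n)$-approximation for the FB and the FI on directed networks. These combine known tools: the knapsack step of Chestnut and Zenklusen (2017), the primal-dual method of Bar-Yehuda and Even (1981), and random sampling in the style of Clarkson (1995) and Karger et al. (1995).

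Sections 3 and 4 contain the main contribution. Under ETH, we raise the excluded ratio from $n^{o(1)}$ to
$$n/2^{C(\log\log n)^4}.$$
For every fixed $\gamma\in(0,1)$, we also exclude the ratio $n/2^{(\log n)^\gamma}$ unless NP has quasi-polynomial algorithms. Both ratios exceed $n^{1-\epsilon}$ for every fixed $\epsilon>0$. The reductions take superpolynomial time, so we do not claim NP-hardness.

The proof uses no PCP theorem. It starts from an exponentially large instance and compresses it in logarithmically many rounds of linear hashing. The hash functions come from Trevisan's extractor, and the consistency argument is related to the agreement tests of Raz and Safra (1997) and Khot et al. (2017). Section 5 concludes, and the Appendix constructs the hash functions.

## 2. Approximation algorithms for the FB

In this section we first transfer approximate solutions between the two problems, and then present the two algorithms. Parallel arcs are allowed. Undirected networks are handled by replacing each edge with two opposite arcs, since a cut contains at most one of them.

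### 2.1. Approximating the FI via the FB

The next proposition is the exchange of Bentoumi et al. (2025), stated for all feasible solutions. Closely related equivalences appear in Guruganesh et al. (2015) and Chestnut and Zenklusen (2017).

**Proposition 1.** *One minimum cut computation turns a feasible solution of either of $\mathrm{FB}(N,c,r,\Phi)$ and $\mathrm{FI}(N,r,c,\Phi)$ into a feasible solution of the other, without increasing the objective. Hence the two problems have the same approximation ratios.*

**Proof.** Let $B$ be feasible for the FB, and let $R$ be a minimum $c$-cut of $N-B$. Then $c(R)\le\Phi$. Since $B$ separates $s$ from $t$ in $N-R$, the maximum flow of $N-R$ under capacities $r$ is at most $r(B)$.

Conversely, let $c(R)\le\Phi$, and let $B$ be a minimum $r$-cut of $N-R$. Then $r(B)$ is the FI value of $R$, and the maximum flow of $N-B$ under $c$ is at most $c(R)$. □

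### 2.2. Candidate sets of arcs

For $P\subseteq A$, call a cut *$P$-feasible* if $c(\delta(U)\setminus P)\le\Phi$. In that case $\delta(U)\cap P$ is a feasible FB solution.

**Proposition 2.** *One can list in polynomial time at most $m^2$ sets $P$ such that, for one of them, some $P$-feasible cut $\delta(U^*)$ has $r(F)\le2\zeta$, where $F=\delta(U^*)\cap P$.*

**Proof.** For every cost value $\rho$, sort the arcs of cost at most $\rho$ by nondecreasing $r_a/c_a$, and list all nonempty prefixes.

Let $B$ be optimal. There is a cut $\delta(U^*)\supseteq B$ with $c(\delta(U^*)\setminus B)\le\Phi$. Take $\rho=\max_{a\in B}r_a$, and let $P$ be the shortest prefix for which $c(F)\ge c(B)$. The cut is then $P$-feasible.

Let $a$ be the last arc of $P$ and put $F'=F\setminus\{a\}$. Since $c(F')<c(B)$, the ordering gives
$$r(F'\setminus B)\le\frac{r_a}{c_a}\,c(F'\setminus B)\le\frac{r_a}{c_a}\,c(B\setminus F')\le r(B\setminus F').$$
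Thus $r(F)\le r(B)+\rho\le2\zeta$. □

For $R\subseteq P$, let $N_{P,R}$ have infinite capacity on $R$, zero capacity on $P\setminus R$, and the original capacities elsewhere. A cut has value at most $\Phi$ in $N_{P,R}$ exactly when it is $P$-feasible and avoids $R$. Both algorithms try every listed $P$ that has a $P$-feasible cut, and keep the best solution found. We analyse the set $P$ of Proposition 2.

### 2.3. A deterministic algorithm

The algorithm uses a sparse form of the target-flow inequalities of Bentoumi et al. (2025).

**Proposition 3.** *The FB and the FI have a deterministic $2(n-1)$-approximation.*

**Proof.** Give the arcs of $P$ residual costs, initially $r$. Let $R$ be the set of those with positive residual cost.

As long as $N_{P,R}$ admits a flow of value $\Phi+1$, compute one. If the arcs of $R$ carrying flow contain an undirected cycle, push flow around it until one of its arcs becomes empty. This is possible because these arcs are uncapacitated. After repetition, the arcs of $R$ carrying flow form a forest $Q$.

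Every $P$-feasible cut meets $Q$, since otherwise at most $\Phi$ units would cross it. Subtract the smallest residual cost $\lambda$ in $Q$ from every arc of $Q$, and update $R$.

After at most $m$ iterations the loop stops, and $P\setminus R$ is feasible. Its cost is at most $(n-1)\sum\lambda$. Every forest meets $F$, so $\sum\lambda\le r(F)\le2\zeta$. □

### 2.4. A randomized algorithm

**Proposition 4.** *For every integer $\tau\ge1$, a solution of the FB or the FI of value at most $(2+8n/\tau)\zeta$ can be found with probability at least $1/2$, in time $2^\tau$ times a polynomial in $\tau$ and the input size. In particular, both problems have a randomized $O(n/\log n)$-approximation.*

**Proof.** Try every power of two $W\le4r(A)$. One of them satisfies $2r(F)\le W<4r(F)$.

In each of $\tau$ rounds, select every $a\in P$ independently with probability $\min\{1,r_a/W\}$. Let $R$ be the set of arcs selected at least once. Compute a minimum cut $\delta(U)$ of $N_{P,R}$, and record $\delta(U)\cap P$ if the cut has value at most $\Phi$.

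The set $R$ avoids $F$ with probability at least $(1-r(F)/W)^\tau\ge2^{-\tau}$. Condition on this event. The cut $\delta(U^*)$ shows that a solution is recorded, and the computed cut avoids $R$.

A fixed cut whose arcs in $P\setminus F$ cost more than $nW/\tau$ avoids $R$ with probability less than $e^{-n}$. There are at most $2^{n-2}$ cuts. With conditional probability at least $3/4$, the recorded cost is therefore at most
$$r(F)+nW/\tau\le(2+8n/\tau)\zeta.$$
Repeating $2^\tau$ times leaves a failure probability of at most $e^{-3/4}<1/2$. For the last statement, take $\tau=\lceil\log n\rceil$. □

## 3. List systems and their compression

In this section we introduce an intermediate problem and show how to compress it. Throughout, $E=\mathbb F_2^T$, the number $k$ is a positive integer, and $1/\varepsilon\ge3$ is an integer.

### 3.1. List systems

For a subspace $H\subseteq E$, let $d(H)=T-\dim H$, so that $H$ has $2^{d(H)}$ cosets. If $Z$ is a family of cosets and $K$ is a subspace, $Z+K$ denotes the family $\{x+K:x\in Z\}$, without multiplicities. If $Z,Z'$ consist of cosets of $H$, and $Z''$ consists of cosets of $H'\supseteq H$, then
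$$|(Z+H')\setminus Z''|\le|Z\setminus Z'|+|(Z'+H')\setminus Z''|.\tag{1}$$

A *list system* consists of registers and links.

- A *register* $v$ has a subspace $H_v$, a rational weight $\alpha_v$, and a set $\Lambda_v$ of cosets of $H_v$, called its *labels*. Its *dimension* is $d(H_v)$. It is *restricted* if some coset is not a label.
- A *link* is a pair $(u,v)$ of registers with $H_u\subseteq H_v$. It has a rational penalty $\beta_{uv}\ge0$. Parallel links are allowed.

An *assignment* chooses a list $Z_v\subseteq\Lambda_v$ for each register. Its value is
$$\operatorname{val}(Z)=\sum_v\alpha_v|Z_v|-\sum_{(u,v)}\beta_{uv}\,\lambda(u,v),\qquad \lambda(u,v)=|(Z_u+H_v)\setminus Z_v|.$$

The *width* of the system is its largest register dimension, and its *size* is the number of registers and links. Its *total weight* is $\omega=\sum\alpha_v$, and its *mass* is $\mu=\sum|\alpha_v|+\sum\beta_{uv}$. The system is *$k$-sound* if $\operatorname{val}(Z)\le0$ whenever all lists have at most $2^k$ members.

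If a point $z\in E$ satisfies $z+H_v\in\Lambda_v$ for all $v$, the singleton lists $\{z+H_v\}$ have value $\omega$.

### 3.2. Linear hashing

We need a short family of linear maps that are almost injective on every small set, that is, a linear lossless condenser. We describe the maps by their kernels. The proof, in the Appendix, uses standard extractor techniques.

**Proposition 5.** *There is an integer $D=O(\log^2(T/\varepsilon)\log T)$ with the following property. For $1\le j\le T-D$, one can construct in time $2^{O(D)}$ an indexed family $\mathcal K_j$ of $2^D$ subspaces of dimension $j$ such that every nonempty $X\subseteq E$ with $|X|\le2^{T-j-D}$ satisfies*
$$\Pr_{z\in X,\ K\in\mathcal K_j}\big[(z+K)\cap X\ne\{z\}\big]\le\varepsilon.$$

Put $h=k+1+D$. Let $d(H)\ge h+j$, and let $Z$ be a family of at most $2^{k+1}$ cosets of $H$. For uniform $K\in\mathcal K_j$ we then have
$$\mathbb E\,|Z+K|\ge(1-\varepsilon)|Z|,\qquad \Pr[K\cap H\ne\{0\}]\le\varepsilon.\tag{2}$$
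For the first inequality, apply Proposition 5 to the union of the cosets in $Z$. If two of them merge modulo $K$, all their points satisfy the event in the proposition. For the second inequality, take $X=H$.

### 3.3. Gluing hashed lists

The next proposition shows that lists which nearly agree in pairs are close to the hashes of a single list. Below, $K,K',K_1,K_2,K_3$ are independent uniform members of $\mathcal K_j$.

**Proposition 6.** *Let $d(H)\ge h+3j$. For each $K\in\mathcal K_j$, let $Z_K$ be a family of at most $2^k$ cosets of $H+K$. Put*
$$\sigma=\mathbb E|Z_K|,\qquad \xi=\mathbb E\,|(Z_K+K')\setminus(Z_{K'}+K)|.$$
*Then there is a family $Z$ of at most $2^k$ cosets of $H$ such that*
$$\mathbb E\,|(Z+K)\,\triangle\,Z_K|+\varepsilon|Z|\le6\xi+11\varepsilon\sigma.$$

**Proof.** Write $Z_i=Z_{K_i}$. Cosets $x\in Z_K$ and $x'\in Z_{K'}$ intersect exactly when $x+K'=x'+K$.

For each $x_1\in Z_1$ that meets a member of $Z_2$, choose one such member, its *partner*, and choose a coset of $H$ in their intersection. Let $Z$ consist of the chosen cosets of $H$. It depends only on $K_1$ and $K_2$, and $|Z|\le|Z_1|$.

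Call $x_3\in Z_3$ *regular* if both of the following hold:

- no other member of $Z_3$ lies in $x_3+K_1+K_2$;
- $K_2\cap(H+K_1+K_3)=\{0\}$.

At most $2(|Z_3|-|Z_3+K_1+K_2|)$ members violate the first condition. Fix $K_3$ and apply (2) to $K_1$ and then to $K_2$. The expectation of this bound is at most $4\varepsilon|Z_3|$. By (2), the second condition fails with probability at most $\varepsilon$. The expected number of irregular members is thus at most $5\varepsilon\sigma$.

For a regular $x_3$, proceed as follows.

1. If $x_3$ meets no member of $Z_1$, charge it to $x_3+K_1\in(Z_3+K_1)\setminus(Z_1+K_3)$. Otherwise choose $x_1\in Z_1$ meeting $x_3$.
2. If $x_1$ has no partner, charge $x_3$ to $x_1+K_2\in(Z_1+K_2)\setminus(Z_2+K_1)$. Otherwise let $x_2$ be its partner.
3. If $x_2$ meets no member of $Z_3$, charge $x_3$ to $x_2+K_3\in(Z_2+K_3)\setminus(Z_3+K_2)$.

The charged coset lies in $x_3+K_1+K_2$, and these sets are disjoint for distinct regular members. Each of the three differences has expected size $\xi$. Hence at most $3\xi$ members are charged in expectation.

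Suppose that $x_3$ is regular and uncharged. The member of $Z_3$ met by $x_2$ lies in $x_3+K_1+K_2$, so it is $x_3$. Let $p$ be a point of the coset chosen in $x_1\cap x_2$. Then $x_3$ contains $p+\kappa_1$ and $p+\kappa_2$ for some $\kappa_1\in K_1$ and $\kappa_2\in K_2$. It follows that $\kappa_2\in H+K_1+K_3$, so $\kappa_2=0$. Therefore $p\in x_3$ and $x_3\in Z+K_3$. We have shown
$$\mathbb E\,|Z_3\setminus(Z+K_3)|\le3\xi+5\varepsilon\sigma.$$

Now use $|X\triangle Y|=|X|-|Y|+2|Y\setminus X|$ with $X=Z+K_3$ and $Y=Z_3$. Since $\mathbb E|Z+K_3|\le\mathbb E|Z|\le\sigma=\mathbb E|Z_3|$, the claimed bound holds on average over $K_1,K_2$. It therefore holds for some choice of them. □

### 3.4. Reducing the width

The next proposition is the core of the reduction. It removes a constant fraction of the width above $h$, while the mass grows only by a constant factor.

**Proposition 7.** *Let $\mathcal S$ be a system of width at most $w$, where $h+4\le w\le T$, whose restricted registers have dimension at most $h+3$. Put $j=\lfloor(w-h)/4\rfloor$. One can construct a system $\mathcal S'$ of width at most $w-j$, with the same restricted registers, such that:*

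1. *if $\mathcal S$ is $k$-sound, then so is $\mathcal S'$;*
2. *$\mu(\mathcal S')\le50\mu(\mathcal S)$ and $\omega(\mathcal S')\ge\omega(\mathcal S)-84\varepsilon\mu(\mathcal S)$;*
3. *the size grows by a factor $O(4^D)$, and a common denominator of the coefficients grows by a factor $4^D/\varepsilon$.*

*The running time is polynomial in $2^D$ and the encoding length of $\mathcal S$.*

**Proof.** Write $\mu=\mu(\mathcal S)$. Call a register *large* if its dimension exceeds $w-j$. Since $w-j\ge h+3j$, large registers are unrestricted. All registers created below are also unrestricted.

*Step 1: buffers.* For each link $(u,v)$ with $u$ large and $v$ not large, create a *buffer* register $b$ of weight 0 and dimension $w-j$, with $H_u\subseteq H_b\subseteq H_v$. Replace the link by $(u,b)$ and $(b,v)$, each with the original penalty. By (1), this preserves $k$-soundness. The total weight is unchanged, and the mass is at most $2\mu$.

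Call large registers and buffers *active*. Every link leaving a large register now ends at an active one. For active $v$, let $M_v$ be $|\alpha_v|$ plus the penalties of all links that are incident to $v$ and leave a large register. Then $\sum_vM_v\le2\mu$.

*Step 2: the new objective.* For active $v$ and $K\in\mathcal K_j$, create a register $vK$ with subspace $H_v+K$. For large $v$ and each ordered pair $K,K'\in\mathcal K_j$, also create a register $vKK'$ with subspace $H_v+K+K'$. Put $\sigma_v=\mathbb E|Z_{vK}|$. For a buffer $v$, define
$$Q_v=\sigma_v-(1-2\varepsilon)|Z_v|+2\,\mathbb E\,\lambda(v,vK).$$
For a large register $v$, define
$$Q_v=6\,\mathbb E\big[\,|Z_{vKK'}|+\lambda(vK,vKK')+\lambda(vK',vKK')\,\big]-(6-17\varepsilon)\sigma_v.$$

Change the value function from Step 1 in three ways:

- for large $v$, replace $\alpha_v|Z_v|$ by $\alpha_v\sigma_v$;
- for each link with $u$ large, replace $\lambda(u,v)$ by $\mathbb E\,\lambda(uK,vK)$;
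- subtract $\sum_vM_vQ_v$, summed over the active registers.

The result is the value function $\operatorname{val}'$ of a list system. The large registers no longer occur in it, and we discard them.

The absolute values of the coefficients in each $Q_v$ sum to at most 24. The new mass is therefore at most $2\mu+24\cdot2\mu=50\mu$. The coefficients of the list sizes in $Q_v$ sum to $2\varepsilon$ or $17\varepsilon$, so the total weight drops by at most $34\varepsilon\mu$.

*Step 3: soundness.* Take an assignment of the new system with lists of size at most $2^k$. For each large $v$, obtain $Z_v$ by applying Proposition 6 to the lists $Z_{vK}$. For active $v$, put
$$e_v=\mathbb E\,|(Z_v+K)\,\triangle\,Z_{vK}|+\varepsilon|Z_v|.$$

We claim that $e_v\le Q_v$. For a buffer, this follows from (2) and
$$|(Z_v+K)\,\triangle\,Z_{vK}|=|Z_{vK}|-|Z_v+K|+2\lambda(v,vK).$$
For a large register, put $X=Z_{vK}+K'$ and $Y=Z_{vK'}+K$. Then
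$$|X\setminus Y|=|X\cup Y|-|Y|\le|Z_{vKK'}|+\lambda(vK,vKK')+\lambda(vK',vKK')-|Y|.$$
By (2), $\mathbb E|Y|\ge(1-\varepsilon)\sigma_v$. Proposition 6 now gives $e_v\le6\,\mathbb E|X\setminus Y|+11\varepsilon\sigma_v\le Q_v$.

We next compare the replaced terms. For large $v$, (2) gives
$$\big||Z_v|-\sigma_v\big|\le e_v.\tag{3}$$
For a link $(u,v)$ with $u$ large, let $Y=(Z_u+H_v)\setminus Z_v$. The family $Y\cup Z_v$ has at most $2^{k+1}$ members, so (2) gives
$$(1-\varepsilon)(|Y|+|Z_v|)\le|Z_v|+\mathbb E\,|(Z_u+H_v+K)\setminus(Z_v+K)|.$$
By (1), the quantity under the expectation is at most
$$|(Z_u+K)\setminus Z_{uK}|+\lambda(uK,vK)+|Z_{vK}\setminus(Z_v+K)|.$$
Since $\lambda(u,v)=|Y|\le|Z_u|$, we obtain
$$\lambda(u,v)\le\mathbb E\,\lambda(uK,vK)+e_u+e_v.\tag{4}$$

By (3), (4) and the definition of $M_v$, the recovered assignment has value at least
$$\operatorname{val}'+\sum_vM_v(Q_v-e_v)\ge\operatorname{val}'$$
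in the system of Step 1. Its lists have size at most $2^k$. Hence $k$-soundness is preserved.

*Step 4: the width.* Delete every register whose dimension still exceeds $w-j$, together with its links. A link entering a deleted register also starts at a deleted register. Deletion is therefore equivalent to forcing these lists to be empty, and it preserves soundness.

A register $vK$ or $vKK'$ is deleted only if $K\cap H_v\ne\{0\}$. By (2), this affects at most a fraction $\varepsilon$ of the choices of $K$. For fixed $v$, all registers $vK$ have the same weight, and so do all registers $vKK'$. The total weight thus drops by at most a further $50\varepsilon\mu$.

This proves the first two claims. The third claim and the running time follow directly from the construction. □

## 4. Complexity results for the FB and the FI

In this section we encode a formula as a list system, compress the system, and convert it into a network.

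### 4.1. From formulas to list systems

**Proposition 8.** *Let $L$ be sufficiently large and $1\le k\le L$. Given a 3-CNF formula with at most $L$ variables and $L$ clauses, one can construct in time $2^{O(k+\log^4L)}$ a list system with integer coefficients such that:*

1. *its width is $k+O(\log^3L)$, and its size and mass are $2^{O(\log^4L)}$;*
2. *if the formula is satisfiable, some assignment of singleton lists has value at least 1;*
3. *if the formula is unsatisfiable, the system is $k$-sound.*

**Proof.** Set $T=3L$, $\rho=\lceil7\ln T\rceil$ and $1/\varepsilon=200(1+2L)50^\rho$. Then $1/\varepsilon=L^{O(1)}$, so $D=O(\log^3L)$ and $h+4\le T$. Read the first coordinates of a point of $E$ as a truth assignment.

Create an unrestricted register $o$ with $H_o=\{0\}$ and weight 1. For a clause $\chi$, let $H_\chi$ be the subspace on which the variables of $\chi$ vanish. For every clause $\chi$ and every $K\in\mathcal K_{T-h}$, create a register with subspace $K\cap H_\chi$ and weight 0. Its labels are the cosets whose points satisfy $\chi$, and its dimension is at most $h+3$. Link $o$ to this register with penalty $2/2^D$. The system has total weight 1 and mass at most $1+2L$.

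Suppose the formula is unsatisfiable and $|Z_o|\le2^k$. Let $X_\chi$ be the set of points of $Z_o$ that violate $\chi$. Their cosets are not labels of the registers of $\chi$. By (2), the links belonging to $\chi$ subtract at least
$$2\,\mathbb E|X_\chi+(K\cap H_\chi)|\ge2\,\mathbb E|X_\chi+K|\ge2(1-\varepsilon)|X_\chi|\ge|X_\chi|.$$
The sets $X_\chi$ cover $Z_o$, so the system is $k$-sound.

Apply Proposition 7 repeatedly, starting from $w=T$, until $w\le h+3$. Since $\lfloor x/4\rfloor\ge x/7$ for integers $x\ge4$, there are at most $\rho$ rounds. The total weight drops by at most
$$84\varepsilon(1+2L)\sum_{i<\rho}50^i<\tfrac12.$$
The size and the common denominator are $2^{O(D\rho)}=2^{O(\log^4L)}$. Multiply all coefficients by this denominator. The total weight becomes a positive integer.

The restricted registers are still the original clause registers. If $z$ is a satisfying point, the singleton lists $\{z+H_v\}$ therefore form an assignment of value $\omega\ge1$. □

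### 4.2. From list systems to networks

The conversion uses the classical representation of profits by cuts (Picard, 1976).

**Proposition 9.** *There is a constant $C_0$ with the following property. Given a formula and $k$ as in Proposition 8, put $G=2^{C_0\log^4L}$. In time $2^{O(k+\log^4L)}$ one can construct an FB instance on a simple network with unit capacities, $2^k\le n\le2^kG$ and $m\le2n$, such that:*

- *$\zeta\le G$ if the formula is satisfiable;*
- *$\zeta>2^k$ if it is unsatisfiable.*

**Proof.** Take the system of Proposition 8, of mass $\mu$. We first build a network $N_0$. Besides $s$ and $t$, it has a *label vertex* $(v,x)$ for every $x\in\Lambda_v$. It also has an *auxiliary vertex* $(e,y)$ for every link $e=(u,v)$ and every coset $y$ of $H_v$. Its *ordinary* arcs are:

- $s\to(v,x)$ with capacity $\alpha_v$, if $\alpha_v>0$;
- $(v,x)\to t$ with capacity $-\alpha_v$, if $\alpha_v<0$;
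- $(u,x)\to(e,x+H_v)$ with capacity $\beta_e$, for each link $e=(u,v)$;
- $(e,y)\to(v,y)$ with capacity $\beta_e$, where the head is $t$ if $y\notin\Lambda_v$.

Arcs of capacity zero are omitted. Ordinary arcs cost $2^k+1$. Every label vertex also has a *gate*, an arc to $t$ with capacity $\mu$ and cost 1. Put $\Gamma=\sum_{\alpha_v>0}\alpha_v|\Lambda_v|$ and $\Phi=\Gamma-1$.

We claim that removing the gates of a set $X$ of label vertices leaves a maximum flow of value
$$\Gamma-\max\{\operatorname{val}(Z):Z\text{ uses only labels in }X\}.\tag{5}$$

The capacity entering a label vertex is at most $\mu$. If its gate is present, moving it out of the source side does not increase the value of a cut. We may thus consider only cuts whose source-side label vertices lie in $X$. These vertices define an assignment $Z$.

The first two types of arcs contribute $\Gamma-\sum_v\alpha_v|Z_v|$ to the cut. An auxiliary vertex $(e,y)$ contributes nothing on the destination side if $y\notin Z_u+H_v$. It contributes nothing on the source side if $y\in Z_v$. In the remaining case, its best placement contributes exactly $\beta_e$. This proves (5).

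Now replace each arc of capacity $q$ by $q$ paths of length two through new vertices. The new arcs have unit capacity and inherit the cost of the replaced arc. Add isolated vertices if necessary to ensure $n\ge2^k$. The network is simple, $m\le2n$, and $n\le2^{k+O(\log^4L)}$.

If the formula is satisfiable, (5) shows that it suffices to remove one gate per register. Each gate costs $\mu$ to remove, so the total is $2^{O(\log^4L)}$.

If the formula is unsatisfiable, consider any set of arcs of cost at most $2^k$. It contains only arcs belonging to gates, and it touches at most $2^k$ gates. By (5) and $k$-soundness, removing those gates entirely still leaves a flow of value $\Gamma>\Phi$. □

### 4.3. Inapproximability

We can now state the main result.

**Corollary 1.** *Consider the FB with unit capacities and the FI with unit interdiction costs, on simple directed networks with at most $2n$ arcs.*

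1. *Assuming ETH, there is an absolute constant $C$ such that neither problem has a deterministic $n/2^{C(\log\log n)^4}$-approximation.*
2. *Unless NP has quasi-polynomial algorithms, neither problem has a deterministic $n/2^{(\log n)^\gamma}$-approximation for any fixed $\gamma\in(0,1)$.*

*Both statements extend to randomized algorithms if the assumptions are made for bounded-error algorithms.*

**Proof.** By Proposition 1, it suffices to treat the FB. On the instances of Proposition 9, an algorithm with ratio at most $n/G^2\le2^k/G$ returns a solution of cost at most $2^k$ exactly when the formula is satisfiable.

For the first statement, a formula on $\nu$ variables has at most $L=8\nu^3$ distinct clauses. Take $k=\lceil L^{1/4}\rceil$. Then $\log\log n\ge\frac14\log L$, so $G^2\le2^{C(\log\log n)^4}$ with $C=512C_0$. The assumed algorithm would decide satisfiability in time $2^{O(\nu^{3/4})}$.

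For the second statement, take $k=\lceil(2C_0\log^4L)^{1/\gamma}\rceil$. Then $G^2\le2^{(\log n)^\gamma}$, and the total running time is quasi-polynomial in $L$.

The reduction is deterministic, so both arguments apply to randomized algorithms as well. □

The bounds also cover the undirected setting of Chestnut and Zenklusen (2017), and the other uniform case considered by Bentoumi et al. (2025).

**Corollary 2.** *Under the same assumptions, the lower bounds of Corollary 1, with a possibly larger $C$, also hold:*

1. *for the FB with unit capacities and the FI with unit interdiction costs, on undirected networks;*
2. *for the FB with unit blocker costs and the FI with unit capacities, on directed networks with parallel arcs and no bound on $m$.*

**Proof.** For the first case we use a standard conversion (see Guruganesh et al., 2015). Replace each ordinary arc $(u,v)$ of $N_0$, of capacity $q$, by edges $uv$, $sv$ and $ut$, each with capacity $q$ and the same cost. These edges contribute $3q$ to a cut that contained the arc, and $q$ to any other cut. Make each gate an edge of capacity $2\mu$. Every cut value is doubled and shifted by one constant, also after gates are removed. Transform $\Phi$ in the same way and split the edges into unit paths as before.

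For the second case, put $J=2^k\mu+1$. Take $J$ parallel copies of each ordinary arc of $N_0$, and multiply the gate capacities by $J$. Set all costs to 1 and the target to $J(\Gamma-1)$. For a satisfiable formula, one gate per register suffices. For an unsatisfiable formula, removing at most $2^k$ gates leaves a flow of value $J\Gamma$. Removing at most $2^k$ ordinary arcs lowers it by at most $2^k\mu<J$.

In both cases the gap and the vertex bound of Proposition 9 hold with a possibly larger $C_0$. The proofs of Proposition 1 and Corollary 1 then apply unchanged. □

## 5. Conclusion

Under the randomized form of ETH, the best ratio achievable in randomized polynomial time for the FB and the FI lies between $n/2^{C(\log\log n)^4}$ and $O(n/\log n)$. Under ETH itself, the same lower bound holds for deterministic algorithms, which achieve $2(n-1)$ on directed networks.

The exponent 4 arises from $O(\log L)$ rounds of hashing with seeds of length $O(\log^3L)$. Shorter seeds in Proposition 5 would lower it. We leave open whether a ratio $n/(\log n)^a$ can be excluded for some constant $a$, and whether Proposition 4 can be derandomized.

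## Appendix. Proof of Proposition 5

The first hash below is the extractor of Trevisan (2001), based on Nisan and Wigderson (1994), with the designs of Raz et al. (2002). Turning extractors into almost injective maps is also a known idea; see Ta-Shma et al. (2007) and Bauwens and Zimand (2023). We give the details because we need linear maps. We use two published facts.

- (Alon et al., 1992.) For $0<\theta<1$, one can construct in time polynomial in $T/\theta$ a map $g:\{0,1\}^\ell\to E$, with $\ell=O(\log(T/\theta))$, such that $|\mathbb E_u(-1)^{\langle g(u),z\rangle}|\le\theta^2/2$ for all $z\ne0$.
- (Raz et al., 2002.) For $p\le T$, one can construct in polynomial time sets $I_1,\dots,I_p\subseteq\{1,\dots,b\}$ of size $\ell$, with $b=O(\ell^2\log T)$, such that $\sum_{i'<i}2^{|I_i\cap I_{i'}|}\le p$ for all $i$.

Put $\eta=\varepsilon/5$ and $\theta=\eta/T$, and fix one $b$ that works for all $p\le T$. Define
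$$F=\frac{2^{b+2}T}{\theta^2\eta^2},\qquad e=\Big\lceil\log\frac{FT}{\eta}\Big\rceil,\qquad D=b+e,\qquad p=T-j-e,\qquad B=\frac{2^{p+b+1}T}{\theta^2}.$$
Then $D$ has the stated order, $p\ge b$, and $2B/\eta=\eta F2^p\le\eta2^T$.

For $y\in\{0,1\}^b$, let $f_y(z)\in\mathbb F_2^p$ have $i$-th coordinate $\langle g(y|_{I_i}),z\rangle$. For $a\in\mathbb F_{2^e}$, let $f'_a(z)=\sum_{i=1}^Tz_ia^{i-1}$. Both maps are $\mathbb F_2$-linear. For each pair $(y,a)$, put into $\mathcal K_j$ a $j$-dimensional subspace of $\ker f_y\cap\ker f'_a$.

*Step 1.* Let $Y_y\subseteq\mathbb F_2^p$ be sets of size at most $\eta2^p$. We claim that at most $B$ points $z$ satisfy $\Pr_y[f_y(z)\in Y_y]>2\eta$.

Fix such a point. Let $q_i$ be the probability that the first $i$ bits of $f_y(z)$, followed by $p-i$ uniform bits, lie in $Y_y$. Since $q_0\le\eta$ and $q_p>2\eta$, some $i$ has $q_i-q_{i-1}>\theta$. Fix the bits of $y$ outside $I_i$ so that this inequality persists, and write $u=y|_{I_i}$.

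For $i'<i$, output bit $i'$ now depends on only $|I_i\cap I_{i'}|$ bits of $u$. The truth tables of these output bits have at most $2^p$ possibilities in total. Given the tables, let $\pi_0(u)$ and $\pi_1(u)$ be the probabilities of lying in $Y_y$ when bit $i$ is set to 0 and 1, respectively, and the later bits are uniform. With $\psi=(\pi_0-\pi_1)/2$, the inequality reads
$$\mathbb E_u\big[\psi(u)(-1)^{\langle g(u),z\rangle}\big]>\theta.$$

The function $\psi$ is determined by $i$, the fixed bits and the tables, so it has at most $T2^{b+p}$ possibilities. If $J$ points satisfy the inequality for one $\psi$, the Cauchy–Schwarz inequality gives $\theta^2J^2\le J+\theta^2J^2/2$. Hence $J\le2/\theta^2$, which proves the claim.

*Step 2.* Suppose that $B/\eta\le|X|\le2B/\eta$. Let $Y_y$ be the set of values with more than $F$ preimages in $X$ under $f_y$. Then $|Y_y|\le\eta2^p$.

By Step 1, for uniform $z\in X$ and $y$, we have $f_y(z)\in Y_y$ with probability at most $3\eta$. Otherwise at most $F$ points of $X$ share the value $f_y(z)$. Each of them other than $z$ also shares $f'_a(z)$ with probability at most $T/2^e$, and $FT/2^e\le\eta$. The probability in Proposition 5 is therefore at most $4\eta$ for such $X$.

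*Step 3.* Now let $0<|X|\le2^{T-j-D}$, so that $|X|\le B/(2\eta)$. Choose an integer $J$ with $3B/(2\eta)\le J|X|\le2B/\eta$. Let $X'$ be the union of $J$ independent uniform translates of $X$. Then
$$\mathbb E\big[J|X|-|X'|\big]\le\binom J2\frac{|X|^2}{2^T}\le\eta J|X|.$$
Fix translates that achieve this bound. Step 2 applies to $X'$.

Let $b_K(X)$ count the points $z\in X$ with $(z+K)\cap X\ne\{z\}$. A translate of such a point has the same property in $X'$. Thus $b_K(X')\ge Jb_K(X)-\eta J|X|$. Averaging over $K$ gives $\mathbb E\,b_K(X)\le5\eta|X|=\varepsilon|X|$. □

## References

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3).

Altner, D. S., Ergun, Ö., & Uhan, N. A. (2010). The maximum flow network interdiction problem: Valid inequalities, integrality gaps, and approximability. *Operations Research Letters*, 38(1).

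Bar-Yehuda, R., & Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2).

Bauwens, B., & Zimand, M. (2023). Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time. *Journal of the ACM*, 70(2).

Bentoumi, I., Furini, F., Mahjoub, A. R., & Martin, S. (2025). Integer linear programming formulations for the maximum flow blocker problem. *European Journal of Operational Research*, 324, 742–758.

Burch, C., Carr, R., Krumke, S., Marathe, M., Phillips, C., & Sundberg, E. (2003). A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*.

Chestnut, S. R., & Zenklusen, R. (2017). Hardness and approximation for network flow interdiction. *Networks*, 69(4). arXiv:1511.02486.

Chuzhoy, J., Makarychev, Y., Vijayaraghavan, A., & Zhou, Y. (2016). Approximation algorithms and hardness of the $k$-route cut problem. *ACM Transactions on Algorithms*, 12(1).

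Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2).

Guruganesh, G., Sanità, L., & Swamy, C. (2015). Improved region-growing and combinatorial algorithms for $k$-route cut problems. In *SODA*. arXiv:1410.5105.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

Karger, D. R., Klein, P. N., & Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2).

Khot, S., Minzer, D., & Safra, M. (2017). On independent sets, 2-to-2 games, and Grassmann graphs. In *STOC*.

Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*.

Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2).

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11).

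Rashkovits, S. (2026). Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509.

Raz, R., Reingold, O., & Vadhan, S. (2002). Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 65(1).

Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*.

Ta-Shma, A., Umans, C., & Zuckerman, D. (2007). Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2).

Trevisan, L. (2001). Extractors and pseudorandom generators. *Journal of the ACM*, 48(4).

Wood, R. K. (1993). Deterministic network interdiction. *Mathematical and Computer Modelling*, 17(2).
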